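# Where noise lowers the spike rate of convex integrate-and-fire neurons: Uniqueness and shape of the critical curve

Claude

*Autonomous unpublished manuscript*

## Abstract

Cascade models derived from the Fokker-Planck equation normalize one of their filters by $\partial_\sigma r_\infty$, the derivative of the steady-state spike rate with respect to the noise amplitude. For exponential integrate-and-fire neurons this derivative takes both signs. Here we determine its sign structure for every white-noise-driven neuron with finite reset $V_\mathrm r$, finite spike voltage $V_\mathrm s$, no lower barrier, and a confining drift $g$ with $g''>0$. If $g(V_\mathrm s)\le g(V_\mathrm r)$, noise always raises the rate. Otherwise it lowers the rate exactly when the mean input exceeds the value $\mu^*(\sigma)$ on a single analytic curve. In that case the rate has, for every mean input above rheobase, exactly one critical point in $\sigma$, which is a minimum. The curve is increasing if and only if the reset does not lie above the minimum of $g$. For exponential and quadratic neurons with $g(V_\mathrm s)>g(V_\mathrm r)$, any two input-output curves at different noise levels cross exactly once. If $g''$ is bounded, the critical curve grows like $\sigma^2$ for strong noise, and for a reset strictly below the minimum of $g$ it leaves the rheobase like $\sigma^{4/7}$. Both constants are determined. Without convexity the number of sign changes is unbounded.

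## Author summary

Fluctuations help a weakly driven neuron to fire, but they can delay a strongly driven one. We ask how often the effect can reverse when the mean or the amplitude of the input is increased. For one-variable neurons with a convex current-voltage relation we prove that it reverses at most once as the mean is increased. Above rheobase it also reverses at most once as the noise is increased. A comparison of two values of the membrane current decides whether the reversal occurs.

## Introduction

Augustin, Ladenbauer, Baumann and Obermayer [1] reduced networks of adaptive exponential integrate-and-fire neurons to a few differential equations, whose coefficients are tabulated over the input mean $\mu$ and standard deviation $\sigma$. Their cascade models extend [2] by a second linear filter, which acts on $\sigma$. This filter is the linear rate response to $\sigma$ divided by $\partial_\sigma r_\infty$. They fit it by an exponential where the denominator is positive and replace it by a delta function elsewhere, and they report that the second case arises for large mean and small variance. The model is therefore assembled from two regions of the input plane, and its filter is undefined on their common boundary. What does that boundary look like? Could the second region have several components, so that the effect of noise reverses repeatedly?

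For the leaky model, and for the quadratic model with infinite reset and threshold, noise only raises the rate [3,4]. The response of the exponential model [5] to its input variance was analyzed in [6]. Rates that fall with noise have been described in conductance-based models [7,8], and escape times that grow with noise are known for particular potentials in statistical physics [9,10]. To our knowledge, no previous result bounds the number of reversals for the exponential model, or for a general class of drifts in which a reversal occurs.

Here we obtain such bounds from convexity alone. Two different arguments are needed. The dependence on $\mu$ is controlled through moving averages of the drift. The dependence on $\sigma$ is controlled through the travel time of a planar Hamiltonian system. All statements are collected in Sect. Results and proved in Sect. Methods.

## Results

### Model

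The membrane voltage obeys
$$\dot V=g(V)+\mu+\sigma\xi(t),$$
with unit Gaussian white noise $\xi$ and $\sigma>0$. On reaching $V_\mathrm s$ it is reset to $V_\mathrm r<V_\mathrm s$ after a refractory period $T_\mathrm{ref}\ge0$. Both voltages are finite, and there is no lower barrier. We write $I=[V_\mathrm r,V_\mathrm s]$, $L=V_\mathrm s-V_\mathrm r$, $D=\sigma^2/2$ and $f=g+\mu$. The steady-state rate is given by the mean first-passage time formula (see, e.g., [5]):
$$r_\infty=\frac1{T_\mathrm{ref}+T},\qquad T(\mu,D)=\frac1D\int_I dx\int_{-\infty}^x dy\,\exp\Big(-\frac1D\int_y^x f\Big).\tag{1}$$
Except in Proposition 6 we assume

**(C)** $g\in C^2((-\infty,V_\mathrm s])$, $g''>0$, and $g(V)\to+\infty$ as $V\to-\infty$.

This covers the exponential (EIF) and quadratic (QIF) models,
$$g(V)=\frac{E_\mathrm L-V+\Delta_\mathrm T e^{(V-V_\mathrm T)/\Delta_\mathrm T}}{\tau_\mathrm m},\qquad g(V)=\frac\kappa2(V-V_\mathrm T)^2+\mathrm{const}.$$
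Whenever $g(V_\mathrm s)>g(V_\mathrm r)$, the drift has a unique minimum at a point $V_\mathrm T<V_\mathrm s$, in agreement with the notation of these two models. We call $\mu_0=-g(V_\mathrm T)$ the rheobase.

### Variations of the mean input

**Theorem 1.** *Assume (C).*

*(a) If $g(V_\mathrm s)\le g(V_\mathrm r)$, then $\partial_\sigma r_\infty>0$ for all $\mu$ and $\sigma$.*

*(b) If $g(V_\mathrm s)>g(V_\mathrm r)$, there is a real-analytic function $\mu^*$ on $(0,\infty)$ such that*
$$\operatorname{sign}\partial_\sigma r_\infty(\mu,\sigma)=\operatorname{sign}\big(\mu^*(\sigma)-\mu\big).$$
*On this critical curve $\partial_\mu\partial_\sigma r_\infty<0$. Moreover, $\mu^*(\sigma)>-\min_I g$.*

The last inequality means that noise can slow the neuron only if the noiseless neuron travels from reset to spike.

### Variations of the noise amplitude

**Theorem 2.** *Assume (C) and $g(V_\mathrm s)>g(V_\mathrm r)$.*

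*(a) For every $\mu>\mu_0$, the function $\sigma\mapsto r_\infty(\mu,\sigma)$ has exactly one critical point. It is a nondegenerate global minimum.*

*(b) If $V_\mathrm r\le V_\mathrm T$, then $\mu^*$ has positive derivative and maps $(0,\infty)$ onto $(\mu_0,\infty)$. For $\mu\le\mu_0$ the rate increases with $\sigma$.*

*(c) If $V_\mathrm r>V_\mathrm T$, then $\mu^*$ is not monotone. There are inputs $\mu<\mu_0$ at which the rate rises, falls and rises again as $\sigma$ grows.*

Thus sufficiently weak noise slows such a neuron at every suprathreshold input, and one noise level slows it most.

### Crossing of input-output curves

A single sign change of the derivative does not by itself limit the number of intersections of two curves at well separated noise levels. For the two standard models we can limit it.

**Theorem 3.** *Let $g$ be the EIF or QIF drift, with $g(V_\mathrm s)>g(V_\mathrm r)$, and let $0<\sigma_1<\sigma_2$. Then $r_\infty(\cdot,\sigma_1)$ and $r_\infty(\cdot,\sigma_2)$ intersect exactly once, and transversally. The curve for $\sigma_2$ is the higher one to the left of the intersection.*

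### Location of the critical curve

**Theorem 4.** *Assume (C), $g(V_\mathrm s)>g(V_\mathrm r)$, and that $g''$ is bounded on $(-\infty,V_\mathrm s]$.*

*(a) Let $V_\mathrm r<V_\mathrm T$, and put $\kappa=g''(V_\mathrm T)$, $f_\mathrm r=g(V_\mathrm r)-g(V_\mathrm T)$, $f_\mathrm s=g(V_\mathrm s)-g(V_\mathrm T)$. As $\sigma\to0$,*
$$\mu^*(\sigma)-\mu_0\sim\left(\frac{5\pi\sqrt{2\kappa}}{32\,(f_\mathrm r^{-2}-f_\mathrm s^{-2})}\right)^{2/7}\sigma^{4/7}.$$

*(b) As $\sigma\to\infty$, $\mu^*(\sigma)\sim k^*\sigma^2/2$, where $k^*$ is the unique positive zero of*
$$H(k)=\int_0^\infty e^{-kv}\,v\,\big[g(V_\mathrm s-v)-g(V_\mathrm r-v)\big]\,dv.\tag{2}$$

For the EIF model define
$$Q=\frac{\Delta_\mathrm T}{L}\Big(e^{(V_\mathrm s-V_\mathrm T)/\Delta_\mathrm T}-e^{(V_\mathrm r-V_\mathrm T)/\Delta_\mathrm T}\Big).$$
The bracket in Eq. (2) equals $(L/\tau_\mathrm m)(Qe^{-v/\Delta_\mathrm T}-1)$. Hence the critical curve exists if and only if $Q>1$, and then $k^*=1/[\Delta_\mathrm T(\sqrt Q-1)]$.

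The parameters of [1] give $Q\approx39.3$ and $V_\mathrm r<V_\mathrm T$, so the curve exists and is increasing. In units of mV and ms, its asymptotic forms are $0.675+0.53\,\sigma^{4/7}$ and $0.063\,\sigma^2$. We claim no accuracy for these expressions at intermediate $\sigma$.

### Spike-triggered adaptation

Consider the mean-field model of [1] for an uncoupled population without subthreshold adaptation. Its steady-state rate solves $r=r_\infty(\mu_\mathrm{ext}-\gamma r,\sigma)$, where $\gamma=b\tau_w/C\ge0$ measures spike-triggered adaptation.

**Corollary 5.** *Assume (C) and $g(V_\mathrm s)>g(V_\mathrm r)$. At fixed $\mu_\mathrm{ext}$, the inequality $\partial_\sigma r<0$ holds exactly when*
$$r>r^*(\sigma):=r_\infty(\mu^*(\sigma),\sigma).$$
*This critical rate does not depend on $\gamma$. If $V_\mathrm r\le V_\mathrm T$, then for every $\mu_\mathrm{ext}>\mu_0$ the adapted rate has exactly one critical point in $\sigma$, a minimum. Theorem 3 also holds for the adapted curves, with a crossing rate independent of $\gamma$.*

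### Role of convexity

**Proposition 6.** *For every $N$ there are a polynomial $P$ and a noise level $\sigma$ such that, for the drift $g(V)=-V+P(V)e^V$, the function $\mu\mapsto\partial_\sigma r_\infty(\mu,\sigma)$ changes sign at least $N$ times.*

## Discussion

For the neuron of [1], the two regions used in the cascade models are separated by one increasing analytic curve that starts at rheobase. The normalization of the $\sigma$-filter has a simple zero on this curve and no other zero. One sign change per noise level therefore locates the whole boundary in a look-up table. On the curve, a cascade with a normalized filter has no linear response to $\sigma$ at any frequency, because its nonlinearity has zero slope in that direction.

The reversal comes from two competing terms, displayed in Eq. (8) below. The curvature of $g$ always shortens the mean interspike interval as noise grows. A boundary term, which compares the drift below the reset with the drift below the spike voltage, can lengthen it. This term is absent for the QIF model with infinite reset and threshold, which accounts for the monotonicity found in [3].

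### Extensions

**General convex drifts.** We have not proved Theorem 3 under (C) alone. In the setting of Theorem 2(b) it follows that two curves intersect, and only for $\mu^*(\sigma_1)<\mu<\mu^*(\sigma_2)$. Uniqueness of the intersection remains open.

**High reset.** For $V_\mathrm r>V_\mathrm T$ and $\mu\le\mu_0$ we have no upper bound on the number of extrema in $\sigma$.

**Other model features.** Subthreshold adaptation, recurrent coupling and colored noise are not covered. Neither is the distant reflecting barrier that [1] introduces for numerical purposes.

### Related methods

The representation (4) extends the single-integral formulas for the QIF model [3,11]. The proofs use Prékopa's theorem [12] and the simplest case of the variation-diminishing property of the Laplace kernel [13]. The second-variation computation in Lemma 4 is modeled on the turning-point analysis of convex boundary value problems [14,15].

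## Methods

### Moving averages of the drift

For $x\in I$ and $u\ge0$ define
$$h(x,u)=\int_0^1g(x-tu)\,dt,\qquad \theta(x,u)=-\partial_uh=\int_0^1t\,g'(x-tu)\,dt.$$
Under (C), $h$ is jointly convex in $(x,u)$ and strictly convex in each variable, and $\theta$ is strictly increasing in $x$. An integration by parts in $t$ gives
$$\theta=\tfrac12\partial_xh-q,\qquad q(x,u)=\frac u2\int_0^1t(1-t)\,g''(x-tu)\,dt,\tag{3}$$
so $q>0$ for $u>0$. We also set
$$\Psi(s,u)=\int_Ie^{-sh(x,u)}dx,\qquad J(s,u)=\int_I\theta(x,u)\,e^{-sh(x,u)}dx,$$
so that $\partial_u\Psi=sJ$. Substituting $y=x-Ds$ in Eq. (1) yields
$$T(\mu,D)=\int_0^\infty e^{-\mu s}\,\Psi(s,Ds)\,ds.\tag{4}$$

To differentiate with respect to $D$, put $\beta=1/D$ and $\Phi=u(\mu+h)=\int_{x-u}^xf$. Then $T=\beta\int_I\int_0^\infty e^{-\beta\Phi}\,du\,dx$. By (C), $g$ grows at least linearly at $-\infty$. Hence $\Phi\ge cu^2-c'$ with $c>0$, locally uniformly in $\mu$. It follows that $T$ is real-analytic and that $T\to0$ as $D\to\infty$. Integrating by parts in $u$,
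$$\partial_\beta T=\iint(1-\beta\Phi)e^{-\beta\Phi}=\beta\iint(u\,\partial_u\Phi-\Phi)e^{-\beta\Phi}=-\beta\iint u^2\theta\,e^{-\beta\Phi}.$$
These integrals converge absolutely, since $\partial_u\Phi=f(x-u)>0$ for large $u$. Therefore
$$\partial_DT=\beta^3\int_I\int_0^\infty u^2\theta\,e^{-\beta\Phi}\,du\,dx=\int_0^\infty e^{-\mu s}\,s^2J(s,Ds)\,ds.\tag{5}$$
Note that $\partial_\sigma r_\infty=-\sigma r_\infty^2\,\partial_DT$.

**Lemma 1 (sign rule).** *Let $\varphi\ge0$ on $(0,s_0)$ and $\varphi\le0$ on $(s_0,\infty)$, with $\varphi$ not almost everywhere zero. On any open interval of absolute convergence, $\hat\varphi(z)=\int_0^\infty e^{-zs}\varphi(s)\,ds$ has at most one zero, and $\hat\varphi'>0$ there. A zero exists if that interval is $\mathbb R$ and $\varphi$ takes both signs on sets of positive measure.*

*Proof.* The derivative of $e^{zs_0}\hat\varphi(z)$ is $\int(s_0-s)e^{z(s_0-s)}\varphi\,ds>0$. Under the additional hypotheses, $e^{zs_0}\hat\varphi(z)\to\pm\infty$ as $z\to\pm\infty$. ∎

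### Uniqueness of the critical input

We show that $J(s,u)$, once nonpositive, stays so when either argument increases.

**Lemma 2.** *For $s>0$ the function $\log\Psi(s,\cdot)$ is concave. In particular, $J(s,u)\le0$ implies $J(s,u')\le0$ for $u'\ge u$.*

*Proof.* Prékopa's theorem [12] states that integrating a log-concave function over one variable gives a log-concave function of the others. Apply it to $e^{-sh}$ on $I\times[0,\infty)$. ∎

**Lemma 3.** *Fix $u>0$. If $h(V_\mathrm s,u)\le h(V_\mathrm r,u)$, then $J(s,u)<0$ for all $s>0$. In all cases, $J(s,u)\le0$ implies $J(s',u)<0$ for $s'>s$.*

*Proof.* We suppress the argument $u$. By Eq. (3),
$$J<\frac12\int_Ih'e^{-sh}dx=\frac{e^{-sh(V_\mathrm r)}-e^{-sh(V_\mathrm s)}}{2s}.$$
This proves both assertions when $h(V_\mathrm s)\le h(V_\mathrm r)$.

Now let $h(V_\mathrm s)>h(V_\mathrm r)$, and put $x_1=\max\{x\in I:h(x)\le h(V_\mathrm r)\}<V_\mathrm s$. By convexity, $h\le h(x_1)=h(V_\mathrm r)$ on $[V_\mathrm r,x_1]$, and $h$ increases strictly on $[x_1,V_\mathrm s]$. Since $\theta$ increases strictly, there is $x_2\in[x_1,V_\mathrm s]$ with $\theta<0$ on $(x_1,x_2)$ and $\theta>0$ on $(x_2,V_\mathrm s)$. Let $c=h(x_2)$.

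On $(x_1,V_\mathrm s)$ we have $(h-c)\theta>0$ except at $x_2$. On $[V_\mathrm r,x_1]$ we have $h-c\le0$ and $\theta<h'/2$, so
$$\int_{V_\mathrm r}^{x_1}(h-c)\,\theta\,e^{-sh}dx\ \ge\ \frac12\int_{V_\mathrm r}^{x_1}(h-c)\,e^{-sh}\,h'\,dx=0.$$
The last integral vanishes because $h$ has equal values at its endpoints. Consequently
$$\frac{d}{ds}\big(e^{sc}J\big)=-e^{sc}\int_I(h-c)\,\theta\,e^{-sh}dx<0.\qquad∎$$

**Proof of Theorem 1.** The function $\delta(v)=g(V_\mathrm s-v)-g(V_\mathrm r-v)$ is strictly decreasing and is negative for large $v$. Moreover,
$$h(V_\mathrm s,u)-h(V_\mathrm r,u)=\frac1u\int_0^u\delta(v)\,dv.\tag{6}$$
If $\delta(0)\le0$, Lemma 3 gives $J<0$ for all $s,u>0$. Part (a) then follows from Eq. (5).

Let $\delta(0)>0$. Then $J(s,Ds)>0$ for small $s$, because $J(0,0)=\delta(0)/2$. By Eq. (6) and Lemma 3, $J(s,Ds)<0$ for large $s$. If $J(s,Ds)\le0$ and $s'>s$, then Lemma 2 gives $J(s,Ds')\le0$, and Lemma 3 gives $J(s',Ds')<0$. Thus $J(s,Ds)$ changes sign exactly once, from positive to negative.

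By Eq. (5) and Lemma 1, $\partial_DT$ has exactly one zero $\mu^*$ in $\mu$, and $\partial_\mu\partial_DT>0$ there. The implicit function theorem gives analyticity.

For the lower bound, suppose that $f\le0$ at some point of $I$, and move that point to the origin. Rescaling both voltages in Eq. (1) by $\sigma$ gives
$$T=2\int_{V_\mathrm r/\sigma}^{V_\mathrm s/\sigma}dx\int_{-\infty}^xdy\,\exp\Big(-2\int_y^x\frac{f(\sigma v)}{\sigma}\,dv\Big).$$
The domain shrinks as $\sigma$ grows, since $V_\mathrm r\le0\le V_\mathrm s$. Strict convexity gives $Vf'(V)-f(V)>-f(0)\ge0$ for $V\ne0$, so $f(\sigma v)/\sigma$ has positive $\sigma$-derivative for $v\neq0$. Fatou's lemma, applied to the difference quotients, yields $\partial_\sigma T<0$. Taking $\mu=-\min_Ig$ proves the bound. ∎

### Uniqueness of the critical noise level

Let $\mu>\mu_0$, so that $f$ is bounded below by a positive constant, and let $F'=f$. For $x\in I$ and $E\ge0$ define $Y(x,E)\le x$ by $F(x)-F(Y)=E$. Using $E$ in place of $y$ in Eq. (1),
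$$T=\beta\int_0^\infty e^{-\beta E}\rho(E)\,dE,\qquad\rho(E)=\int_I\frac{dx}{f(Y(x,E))}.\tag{7}$$
The function $\rho$ is $C^2$, positive and bounded, and it tends to zero at infinity. Since $\partial_EY=-1/f(Y)$,
$$\rho'(E)=\int_I\frac{f'(Y)}{f(Y)^3}\,dx,\qquad\rho'(0)=\frac12\Big(\frac1{f(V_\mathrm r)^2}-\frac1{f(V_\mathrm s)^2}\Big).$$

**Lemma 4.** *If $E>0$ and $\rho'(E)=0$, then $\rho''(E)<0$.*

*Proof.* Extend $f$ slightly beyond $V_\mathrm s$ as a $C^2$ function, and consider the system
$$\dot x=f(y),\qquad\dot y=f(x),\qquad x(0)=V_\mathrm r,\quad y(0)=Y(V_\mathrm r,E).$$
It conserves $F(x)-F(y)=E$, and both coordinates increase. The first coordinate reaches a value $x$ at time
$$t(x,E)=\int_{V_\mathrm r}^x\frac{dx'}{f(Y(x',E))},$$
so $\rho(E)=t(V_\mathrm s,E)$.

Let $x_1,y_1$ and $x_2,y_2$ denote the first and second derivatives of the solution with respect to $E$ at fixed time. Then
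$$\dot x_1=f'(y)y_1,\qquad\dot y_1=f'(x)x_1,\qquad f(x)x_1-f(y)y_1=1.$$

*Sign of $x_1$.* We have $x_1=-f(y)\,\partial_Et(x,E)$, where $\partial_Et=\int_{V_\mathrm r}^xf'(Y)f(Y)^{-3}dx'$. The factor $f'(Y)$ increases strictly with $x'$, and the integral over all of $I$ vanishes by hypothesis. Hence $\partial_Et<0$ in the interior of $I$. Thus $x_1>0$ on $(0,\rho)$, and $x_1=0$ at both ends.

*Sign of $y_1$.* At both ends $y_1=-1/f(y)<0$. In between, $\dot y_1$ has the sign of $f'(x)$, which increases with time. So $y_1$ attains its maximum at an endpoint, and $y_1<0$ throughout.

*Second variation.* The second derivatives satisfy
$$\dot x_2=f'(y)y_2+f''(y)y_1^2,\qquad\dot y_2=f'(x)x_2+f''(x)x_1^2.$$
Therefore
$$\frac d{dt}(y_1x_2-x_1y_2)=f''(y)\,y_1^3-f''(x)\,x_1^3<0.$$
The expression $y_1x_2-x_1y_2$ vanishes at time $0$ and equals $y_1x_2$ at time $\rho$. Hence $x_2(\rho)>0$. Differentiating $x(\rho(E),E)=V_\mathrm s$ twice and using $\rho'=0$ gives $\rho''=-x_2(\rho)/f(y(\rho))<0$. ∎

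**Proof of Theorem 2.** (a) We have $\rho'(0)>0$ and $\rho(\infty)=0$. By Lemma 4, $\rho'$ changes sign exactly once, from positive to negative. In particular $\rho'$ is integrable. Differentiating Eq. (7) and integrating by parts,
$$\partial_DT=\beta^2\int_0^\infty e^{-\beta E}\,E\rho'(E)\,dE.$$
By Lemma 1 this has at most one zero in $\beta>0$, and such a zero is simple. The expression is positive for large $\beta$. It is negative for some $\beta$, because $T\to0$ as $D\to\infty$. So $T$ has exactly one critical point in $D$, a nondegenerate maximum.

(b) Here $-\min_Ig=\mu_0$, so Theorem 1 gives $\mu^*>\mu_0$ and the claim for $\mu\le\mu_0$. By (a), $\mu^*$ attains every value above $\mu_0$. On the curve,
$$\frac{d\mu^*}{dD}=-\frac{\partial_D^2T}{\partial_\mu\partial_DT}>0.$$

(c) The strictly convex function $h(V_\mathrm r,\cdot)$ has slope $-g'(V_\mathrm r)/2<0$ at zero and tends to infinity. Let $u_1>0$ be its minimizer, and put $\mu_1=-h(V_\mathrm r,u_1)<\mu_0$ and $V_1=V_\mathrm r-u_1$.

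Take $\mu=\mu_1$. Then $f>0$ on $I$, the mean of $f$ over $[V_1,V_\mathrm r]$ is zero, and $\partial_uh(V_\mathrm r,u_1)=0$ gives $f(V_1)=0$. Strict convexity then forces $f'(V_1)<0$. The exponent $\int_y^xf$ in Eq. (1) is nonnegative, and it vanishes only on the diagonal and at $(x,y)=(V_\mathrm r,V_1)$.

We apply Laplace's method as $D\to0$. A strip along the diagonal contributes $\int_Idx/f+O(D)$, a neighborhood of the isolated zero contributes a term of order $\sqrt D$, and the rest is exponentially small:
$$T(\mu_1,D)=\int_I\frac{dx}{f}+\frac1{f(V_\mathrm r)}\sqrt{\frac{2\pi D}{|f'(V_1)|}}+o(\sqrt D).$$
Hence $T(\mu_1,D_1)<T(\mu_1,D_2)$ for some $D_1<D_2$. This inequality persists for $\mu$ slightly below $\mu_1$. For such $\mu$ the exponent is negative on an open set, so $T\to\infty$ as $D\to0$. Also $T\to0$ as $D\to\infty$. Thus $\partial_DT$ takes the signs $-,+,-$ in this order, and by Theorem 1 the function $\mu^*$ is not monotone. ∎

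### Comparison of two noise levels

In the EIF and QIF models, a moving average of the drift is a shifted copy of the drift:
$$h(x,u)=g(x-m(u))+d(u),$$
with strictly increasing $m$ and $d$. For the QIF model, $m=u/2$ and $d=\kappa u^2/24$. For the EIF model,
$$m=-\Delta_\mathrm T\log\frac{1-e^{-u/\Delta_\mathrm T}}{u/\Delta_\mathrm T},\qquad d=\frac{\Delta_\mathrm T}{\tau_\mathrm m}\log\frac{\sinh(u/2\Delta_\mathrm T)}{u/2\Delta_\mathrm T}.$$

Let $S(c)$ be the slope of $g$ at the point to the right of $V_\mathrm T$ where $g=c$. This function increases with $c$. It also bounds $|g'|$ on $\{g\le c\}$. Indeed, on either side of $V_\mathrm T$, the derivative of $g'^2/2$ with respect to the level $g$ equals $g''$, and $g''$ is nondecreasing in $V$.

**Lemma 5.** *For these two models, let $0<u_1<u_2$. If $\Psi(s,u_2)>\Psi(s,u_1)$, then the same inequality holds for all smaller $s>0$.*

*Proof.* Let $I_i=I-m(u_i)=[l_i,l_i+L]$, so $l_2<l_1$. The increasing rearrangement of $g$ on $I_i$ is
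$$g_i(M)=\min_{l_i\le x\le l_i+L-M}\max\{g(x),g(x+M)\},\qquad0\le M\le L.$$
We claim that $g_1-g_2$ is nondecreasing wherever it is positive.

The strictly convex function $x\mapsto\max\{g(x),g(x+M)\}$ has a minimizer $x_0$ on $\mathbb R$. If $l_1\le x_0$, shifting the admissible range to the left cannot lower the minimum, so $g_1(M)\le g_2(M)$. Hence $g_1>g_2$ implies $l_1>x_0$. In that case $g_1(M)=g(l_1+M)$ and $g_1'=S(g_1)$. On the other hand, an optimal subinterval of $I_2$ can be lengthened at one of its ends. This shows that the upper right derivative of $g_2$ is at most $S(g_2)\le S(g_1)$, which proves the claim.

Put $W_i=g_i+d(u_i)$, so that $\Psi(s,u_i)=\int_0^Le^{-sW_i(M)}dM$. If $W_1\le W_2$ everywhere, the hypothesis of the lemma never holds. Otherwise the claim and $d(u_2)>d(u_1)$ give an $M^*$ with $W_1\le W_2$ before $M^*$ and $W_1>W_2$ after it. With $c=W_2(M^*)$,
$$\frac{e^{sc}}{s}\big[\Psi(s,u_2)-\Psi(s,u_1)\big]=\int_0^LdM\int_{W_2(M)}^{W_1(M)}e^{-s(v-c)}\,dv.$$
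For $M>M^*$ the inner integral is positive and involves only $v\ge c$. For $M<M^*$ it is nonpositive and involves only $v\le c$. In both cases it is nonincreasing in $s$. ∎

**Proof of Theorem 3.** Let $D_i=\sigma_i^2/2$ and
$$Z(s)=\Psi(s,D_2s)-\Psi(s,D_1s)=s^2\int_{D_1}^{D_2}J(s,Ds)\,dD.$$
As in the proof of Theorem 1, $Z$ is positive for small $s$ and negative for large $s$.

Suppose $Z(s)>0$ and $s'<s$. Lemma 5 gives $\Psi(s',D_2s)>\Psi(s',D_1s)$. By Lemma 2, the secant slope of $\log\Psi(s',\cdot)$ over $[D_1s',D_2s']$ is at least its secant slope over $[D_1s,D_2s]$. Hence $Z(s')>0$.

So $Z$ is positive on an initial interval and nonpositive afterwards. By Eq. (4), its Laplace transform is $T(\mu,D_2)-T(\mu,D_1)$, and Lemma 1 completes the proof. ∎

### Weak and strong noise

**Proof of Theorem 4.** (a) Inserting Eq. (3) into Eq. (5), with $u=Ds$,
$$\partial_DT=\frac12\int_0^\infty s\,e^{-\mu s}\big[e^{-sh(V_\mathrm r,u)}-e^{-sh(V_\mathrm s,u)}\big]ds-\int_0^\infty\!\!\int_Is^2\,q\,e^{-s(\mu+h)}\,dx\,ds.\tag{8}$$
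Fix $\nu>0$, put $\varepsilon=(\nu D)^{2/7}$ and $\mu=\mu_0+\varepsilon$, and let $D\to0$.

Both $\mu_0+h(V_\mathrm r,u)$ and $\mu_0+h(V_\mathrm s,u)$ have positive infima over $u\ge0$. By dominated convergence, the first term tends to $(f_\mathrm r^{-2}-f_\mathrm s^{-2})/2$.

In the second term substitute $s=z/\varepsilon$ and $x=V_\mathrm T+u/2+\sqrt\varepsilon\,\zeta$. It becomes
$$\frac1\nu\iint z^3\,\frac qu\,\exp\Big[-z\Big(1+\frac{h+\mu_0}{\varepsilon}\Big)\Big]\,d\zeta\,dz.$$
For fixed $z$ and $\zeta$ we have $u/\sqrt\varepsilon\to0$. Hence $q/u\to\kappa/12$ and $(h+\mu_0)/\varepsilon\to\kappa\zeta^2/2$, and the range of $\zeta$ tends to $\mathbb R$.

The ratio $q/u$ is bounded. Jensen's inequality gives $h(x,u)\ge g(x-u/2)$, and therefore $(h+\mu_0)/\varepsilon\ge c\min(\zeta^2,|\zeta|)$ for $\varepsilon\le1$ and some $c>0$. Dominated convergence now gives the limit
$$\frac{\kappa}{2\nu}\int_{\mathbb R}\frac{d\zeta}{(1+\kappa\zeta^2/2)^4}=\frac{5\pi\sqrt{2\kappa}}{32\,\nu}.$$
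The limit of $\partial_DT$ is thus negative for $\nu<\nu^*$ and positive for $\nu>\nu^*$, where
$$\nu^*=\frac{5\pi\sqrt{2\kappa}}{16\,(f_\mathrm r^{-2}-f_\mathrm s^{-2})}.$$
By Theorem 1, $\mu^*-\mu_0\sim(\nu^*D)^{2/7}$.

(b) Set $\mu=kD$ with $k>0$ in the first form of Eq. (5). The function $\theta$ grows at most linearly in $u$, the function $h$ is bounded below, and $\int_Iu^2\theta\,dx=\int_0^uv\,\delta(v)\,dv$. Dominated convergence gives
$$\lim_{D\to\infty}D^3\,(\partial_DT)(kD,D)=\int_0^\infty e^{-ku}\int_0^uv\,\delta(v)\,dv\,du=\frac{H(k)}k.\tag{9}$$
Now $\delta$ is decreasing, positive at zero and eventually negative. So $H$ is positive for large $k$ and tends to $-\infty$ as $k\to0$. By Lemma 1 it has exactly one zero $k^*$, and Theorem 1 gives $\mu^*/D\to k^*$. ∎

### Adaptation and nonconvex drifts

**Proof of Corollary 5.** Eq. (4) shows that $\partial_\mu r_\infty>0$. Hence $\mu\mapsto\mu_\mathrm{ext}=\mu+\gamma r_\infty(\mu,\sigma)$ is an increasing bijection of $\mathbb R$. At fixed $\mu_\mathrm{ext}$,
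$$\partial_\sigma r=\frac{\partial_\sigma r_\infty}{1+\gamma\,\partial_\mu r_\infty}.$$
This is negative exactly when $\mu>\mu^*(\sigma)$, that is, when $r>r^*(\sigma)$.

Let $V_\mathrm r\le V_\mathrm T$. Since $\partial_\sigma r_\infty=0$ on the curve, $dr^*/d\sigma=\partial_\mu r_\infty\,d\mu^*/d\sigma>0$. By Theorem 2(a), $r^*(\sigma)$ is at most the noiseless rate at input $\mu^*(\sigma)$. That rate tends to zero as $\sigma\to0$, because $\int_Idx/f$ diverges as $\mu\downarrow\mu_0$. So the critical external input $\mu^*+\gamma r^*$ increases from $\mu_0$ to infinity, which gives the unique minimum.

Finally, regard the input as a function of the rate. Adaptation adds the same quantity $\gamma r$ at every noise level, so it preserves the intersections, their transversality and their rates. ∎

**Proof of Proposition 6.** The derivations of Eqs. (5) and (9) do not use convexity beyond growth bounds, and these hold for $g(V)=-V+P(V)e^V$. For this drift $\delta(v)=-L+R(v)e^{-v}$, where
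$$R(v)=e^{V_\mathrm s}P(V_\mathrm s-v)-e^{V_\mathrm r}P(V_\mathrm r-v).$$
The linear map $P\mapsto R$ preserves degrees, so it is a bijection on polynomials. Consequently $H(k)+L/k^2$ can be any polynomial in $1/(k+1)$ without constant or linear term. By interpolation we can give $H$ alternating signs at $N+1$ prescribed positive points $k_0<\dots<k_N$. By Eq. (9), $\partial_DT$ has the same signs at $\mu=k_jD$ once $D$ is large. ∎
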